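# Limits of the convergence theory of splitting methods for the Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We examine the bounded sequences generated by the splitting methods A1 and B1 of Iusem, Júdice, Sessa and Sarabando for the Eigenvalue Complementarity Problem EiCP(A, B) of order n, with B symmetric positive definite. For Algorithm B1 with splitting matrix D, we prove that all cluster points of bounded sequences are solutions for every positive definite A if and only if n ≤ 2 or D is a multiple of B. For each remaining pair (B, D) there are matrices A, arbitrarily close to B, for which an open set of initial points produces bounded sequences that accumulate on closed curves containing no solution. For other matrices A, equally close to B, the iterates tend to zero and pass the stopping test without approaching a solution direction. For Algorithm A1, every n ≥ 7 and every B, we construct a negative definite A for which the recommended splitting generates, from an open set of initial points, bounded sequences whose cluster points fill an ellipse.

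**KEYWORDS** Eigenvalue problems; complementarity problems; splitting methods; counterexamples; invariant curves

**MATHEMATICS SUBJECT CLASSIFICATIONS** 90C33; 65F15; 65K15; 37E10

## 1. Introduction

Let $A,B\in\mathbb R^{n\times n}$. The *Eigenvalue Complementarity Problem* EiCP(A, B) [14,15] asks for a number $\lambda$ and a vector $x\ne0$ satisfying

$$0\le x\ \perp\ (\lambda B-A)x\ge0. \tag{1}$$

A matrix, symmetric or not, is called positive definite (PD) or negative definite (ND) if its quadratic form is. We write SPD and SPSD for symmetric positive definite and semi-definite matrices, and we assume throughout that $B$ is SPD. In a solution of (1), $\lambda$ equals the Rayleigh quotient

$$\lambda(x)=\frac{x^tAx}{x^tBx},$$

so we also call $x$ itself a solution.

The methods proposed for EiCP include power and projection iterations [13], an alternating direction method of multipliers [11], difference-of-convex algorithms [12] and, for symmetric data, sequential partial linearization [6]. Iusem, Júdice, Sessa and Sarabando [10] introduced splitting methods, which solve one Linear Complementarity Problem (LCP) per iteration. Two of these accept a nonsymmetric $A$. In Algorithm A1 the matrix of the LCP is a fixed matrix $D$, and in Algorithm B1 it is $\lambda(x^k)B+D$.

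For Algorithm A1, it is proved in [10] that the cluster points of a bounded sequence are solutions. Convergence of the whole sequence is obtained under two further hypotheses, strict complementarity and simplicity of the limiting eigenvalue. For Algorithm B1, it is proved only that a nonzero limit is a solution. The discussion following [10, Proposition 4.5] traces the difficulty to the norm, which changes at each iteration, and leaves the optimality of cluster points undecided. As far as we know, later work has closed neither gap for nonsymmetric $A$.

In this paper we show that neither gap can be closed in general. For Algorithm A1, either of the two further hypotheses suffices by itself (Proposition 3.1), but they cannot both be dropped. For every $B$ of order $n\ge7$ we give an explicit ND matrix $A$ for which the recommended choice $D=-(A+A^t)/2$ generates bounded nonconvergent sequences (Proposition 3.2). Spirals that accumulate on a circle are a familiar source of counterexamples: see [1] for descent methods and [16] for another class of splitting methods. Those constructions tailor a function to the spiral, whereas here only the matrix $A$ is free.

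Our main result concerns Algorithm B1. Cluster points of its bounded sequences are solutions for all PD matrices $A$ *exactly* when $n\le2$ or $D$ is a multiple of $B$ (Corollary 4.7). For every other pair $(B,D)$, the method fails on an open set of initial points, with $A$ as close to $B$ as desired (Proposition 4.6). Convergence theorems for variable metric iterations usually restrict the accumulated change of the metric, as in [3]. In Algorithm B1 the iterates generate this change themselves, and we show that along a closed circuit it can cancel or exceed the growth of the norm on which the analysis of A1 rests. The construction uses classical results on the Hopf bifurcation [7], invariant curves [2,5,9] and circle diffeomorphisms [8,17]. We also give an integer example of order three that can be checked by hand (Proposition 4.4).

Section 2 recalls the two methods. Sections 3 and 4 treat Algorithms A1 and B1, respectively, and Section 5 contains conclusions.

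## 2. The splitting methods

The two methods of [10] can be stated together.

> **Algorithms A1 and B1**
>
> ▹ **Initialization Step.** Take $0\ne x^0\ge0$. For A1, take an SPD matrix $D$ and put $E(x)=D$. For B1, which requires $A$ to be PD, take an SPSD matrix $D$ and put $E(x)=\lambda(x)B+D$.
>
> ▹ **Iterative Step.** Set $x^{k+1}=T(x^k)$, where $T(x)$ is the unique solution $y$ of
> $$0\le y\ \perp\ E(x)(y-x)+(\lambda(x)B-A)x\ge0. \tag{2}$$

In [10] the iteration stops once $\|x^{k+1}-x^k\|$ is below a tolerance. Our statements refer to the infinite sequence obtained without this test. We write $\|x\|_E^2=x^tEx$, and a superscript $+$ marks the value of a quantity after one iteration.

The map $T$ is positively homogeneous, and it is continuous in $x\neq 0$ and in the data. Its fixed points are the solutions of EiCP(A, B). Multiplying the last inequality of (2) by $x^t$ gives $x^tE(x)(y-x)\ge0$. Hence, as in [10],

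$$\|y\|_{E(x)}^2\ge\|x\|_{E(x)}^2+\|y-x\|_{E(x)}^2,\qquad y=T(x), \tag{3}$$

with equality if $y>0$. Furthermore,

$$T(x)=x+E(x)^{-1}(A-\lambda(x)B)x \tag{4}$$

whenever either side is a positive vector.

Formula (4) is preserved by a substitution $x=Sx'$ if $A,B,D$ are replaced by $S^tAS,S^tBS,S^tDS$. Given $p>0$ with $\|p\|_B=1$, we choose $S$ with first column $p$ and $S^tBS=I$, and call the new coordinates *adapted to* $p$. In these coordinates $B=I$, and the orthant becomes a cone with $(1,0,\dots,0)$ in its interior.

## 3. Bounded sequences of Algorithm A1

Let $\{x^k\}$ be a bounded sequence generated by Algorithm A1. By [10, Propositions 2.2 and 2.3], the norms $\|x^k\|_D$ converge, $x^{k+1}-x^k\to0$, and all cluster points are solutions with the same eigenvalue $\lambda^*$. This eigenvalue is called *strict* if $x+(\lambda^*B-A)x>0$ for every solution $x$ associated with it. We first identify what a counterexample to convergence must look like.

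**Proposition 3.1:** *If a bounded sequence generated by Algorithm A1 does not converge, then $\lambda^*$ is not strict, and $\dim\ker(\lambda^*B_J-A_J)\ge2$ for the principal submatrices indexed by the support $J$ of some cluster point.*

**Proof:** The set of cluster points is connected because $x^{k+1}-x^k\to0$, so it is infinite. Therefore two distinct cluster points $x,y$ have the same support $J$. Being nonnegative and of equal $D$-norm, they are linearly independent. Both $x_J$ and $y_J$ lie in the stated kernel.

Let $\tau\ge0$ be the largest number for which $z=x-\tau y$ and $w=(\lambda^*B-A)z$ are nonnegative. Then $z\ne0$, $z$ vanishes outside $J$, and $w$ vanishes on $J$. So $z$ is a solution. By maximality, $z_j=w_j=0$ for some $j$. ■

Thus each of the two additional hypotheses of [10, Proposition 2.5] makes the other unnecessary. We now show that boundedness alone is not enough.

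**Proposition 3.2:** *Let $n\ge7$ and let $B$ be SPD. There exist an ND matrix $A$ and a nonempty open set of positive initial points from which Algorithm A1, with $D=-(A+A^t)/2$, generates sequences with the following properties.*

(i) *$\{x^k\}$ is bounded.*

(ii) *Its cluster points form a circle of radius $R>0$ with respect to $\|\cdot\|_B$.*

(iii) *$k\|x^{k+1}-x^k\|_B\to3R$.*

**Proof:** *Step 1: the matrix.* Use coordinates adapted to a positive vector. Write $x=(s,z,y)\in\mathbb R\times\mathbb C^3\times\mathbb R^{n-7}$, identifying $\mathbb C$ with $\mathbb R^2$. Define

$$A=(-1)\oplus(M-I)\oplus(-2I),\qquad M=\begin{pmatrix}0&2&0\\0&-2&2\\0&0&-2+i\end{pmatrix}.$$

Real transposition corresponds to conjugate transposition. Hence $D=1\oplus D_0\oplus2I$, where

$$D_0=\begin{pmatrix}1&-1&0\\-1&3&-1\\0&-1&3\end{pmatrix},\qquad D_0^{-1}=\frac15\begin{pmatrix}8&3&1\\3&3&1\\1&1&2\end{pmatrix}.$$

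The leading minors of $D_0$ are $1,2,5$, so $A$ is ND. Put

$$m=\lambda(x)+1=\frac{\operatorname{Re}(z^*Mz)-\|y\|^2}{\|x\|^2}.$$

Formula (4) becomes $s^+=(1-m)s$, $y^+=(1-m)y/2$ and

$$z^+=\begin{pmatrix}1&2&(4+i)/5\\0&1&(4+i)/5\\0&0&(3+2i)/5\end{pmatrix}z-mD_0^{-1}z. \tag{5}$$

*Step 2: a region.* Let $\gamma=(3+5i)/4$, so that $(2-2i)\gamma=4+i$. For $z_1\ne0$ define

$$\theta=\frac{|z_1|^2}{\|x\|^2},\quad \zeta=\frac{z_2+\gamma z_3}{z_1},\quad \omega=\operatorname{Im}\zeta,\quad \eta=\frac{z_3}{z_1},\quad v=\frac{y}{|z_1|},\quad q=\frac m\theta .$$

The definition of $m$ gives

$$q=2\operatorname{Re}(\zeta-\gamma\eta)+Q(\zeta,\eta,v), \tag{6}$$

with $Q$ a fixed real quadratic form. Set

$$Y=(q,\eta,v),\qquad \|Y\|_*=|q|+5.95\,|\eta|+\|v\|,\qquad Y_\theta=\Big(\frac8{3\theta},\,-\frac23(1+i),\,0\Big).$$

Fix $\bar\theta\in(0,1/4)$ so small that every $x$ with $s>0$ and $s^2>(1-3\bar\theta)\|x\|^2$ is interior to the orthant. For small $\bar\omega>0$, let $\mathcal R$ be the open set defined by

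$$s>0,\quad \bar\theta/2<\theta<2\bar\theta,\quad |\operatorname{Re}\zeta|<\omega<\bar\omega,\quad \|Y-\omega^2Y_\theta\|_*<\omega^{5/2}. \tag{7}$$

This set contains points with $\theta=\bar\theta$. To find one, prescribe a small $\omega>0$ and $Y=\omega^2Y_{\bar\theta}$, solve (6) for $\operatorname{Re}\zeta=O(\omega^2)$ by the implicit function theorem, and then adjust $s$.

*Step 3: one iteration.* The constants in the following estimates do not depend on $\bar\omega$. On $\mathcal R$ we have $Y=O(\omega^2)$ and $m=O(\omega^2)$. By (6), $\zeta=i\omega+O(\omega^2)$. Consequently $D_0^{-1}z/z_1=(8,3,1)^t/5+O(\omega)$, and the formulas of Step 1 give

$$z_1^+=z_1\big(1+2i\omega+O(\omega^2)\big),\qquad s^+=s\big(1+O(\omega^2)\big). \tag{8}$$

Using $(2-2i)\gamma=4+i$ and $(3+\gamma)/5=(3+i)/4$, we also obtain

$$\begin{aligned}
\zeta^+&=\zeta+2\omega^2-\tfrac{3+i}{4}\theta q+O(\omega^3),\\
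\eta^+&=\tfrac{3+2i}{5}\eta-\tfrac15\theta q+O(\omega^3),\\
v^+&=\tfrac12v+O(\omega^3).
\end{aligned} \tag{9}$$

Both before and after the step, $\|x\|^2=(s^2+|z_1|^2)(1+O(\omega^2))$. Hence $\theta^+=\theta+O(\omega^2)$. For small $\bar\omega$, both $x$ and $x^+$ are therefore interior to the orthant, which justifies the use of (4).

By (9), $Q$ changes by $O(\omega^3)$. So (6) and (9) yield

$$Y^+=L_\theta Y+(4\omega^2,0,0)+O(\omega^3),$$

where

$$L_\theta(q,\eta,v)=\Big(\big(1-\tfrac65\theta\big)q+\tfrac25\operatorname{Re}\big((4+i)\eta\big),\ \tfrac{3+2i}5\eta-\tfrac15\theta q,\ \tfrac12v\Big).$$

Substitution shows that $Y_\theta=L_\theta Y_\theta+(4,0,0)$. Since $2\sqrt{17}/5+1.19\sqrt{13}<5.94$,

$$\|L_\theta Y\|_*\le(1-\theta/100)|q|+5.94\,|\eta|+\|v\|/2\le\kappa\|Y\|_*$$

for some $\kappa<1$ depending only on $\bar\theta$. The imaginary part of the first line of (9), together with (7), gives

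$$\omega^+=\omega-\tfrac23\omega^2+O(\omega^{5/2}). \tag{10}$$

It follows that $(\omega^+)^2Y_{\theta^+}-\omega^2Y_\theta=O(\omega^3)$. Thus, for small $\bar\omega$,

$$\|Y^+-(\omega^+)^2Y_{\theta^+}\|_*\le\kappa\omega^{5/2}+O(\omega^3)<(\omega^+)^{5/2}.$$

Moreover, $|\operatorname{Re}\zeta^+|<\omega^+\le\omega-\omega^2/2$. So one iteration preserves all conditions in (7), except possibly the one on $\theta$.

*Step 4: the whole sequence.* Take $x^0\in\mathcal R$ with $|\theta_0-\bar\theta|<\bar\theta/4$. While the iterates remain in $\mathcal R$, we have $\sum\omega_k^2\le2\bar\omega$, so the total variation of $\theta_k$ is $O(\bar\omega)$. For small $\bar\omega$, induction shows that they never leave $\mathcal R$.

By (10), $\omega_k\to0$ and $1/\omega_{k+1}-1/\omega_k\to2/3$, whence $k\omega_k\to3/2$. By (8) and $\sum\omega_k^2<\infty$, the sequences $s_k$ and $|z_1^k|$ have positive limits $s_*$ and $R$. The components $z_2^k,z_3^k,y^k$ tend to zero. This proves (i).

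The increments of $\arg z_1^k$ are asymptotic to $3/k$. They tend to zero and have infinite sum, so the cluster set is

$$\{(s_*,(z_1,0,0),0):|z_1|=R\}.$$

This proves (ii). Finally, $|z_1^{k+1}-z_1^k|\sim3R/k$, while all other components change by $O(\omega_k^2)$. This proves (iii). ■

**Remark 3.3:** The exponent in (iii) is extremal, because steps of size $O(k^{-1-\delta})$ with $\delta>0$ force convergence.

## 4. Bounded sequences of Algorithm B1

In this section $A$ is PD, $D$ is SPSD and $E(x)=\lambda(x)B+D$. The right-hand expression in (2) then equals $E(x)y-(A+D)x$.

### 4.1. Cases in which cluster points are solutions

**Proposition 4.1:** *If $y=T(x)$, then $y^tAx\ge\lambda(x)\|x\|_B\|y\|_B$.*

**Proof:** By complementarity, (3) and two applications of the Cauchy–Schwarz inequality,

$$\begin{aligned}
y^t(A+D)x=\|y\|_{E(x)}^2&\ge\|x\|_{E(x)}\|y\|_{E(x)}\\
&\ge\lambda(x)\|x\|_B\|y\|_B+\|x\|_D\|y\|_D\\
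&\ge\lambda(x)\|x\|_B\|y\|_B+y^tDx. \qquad ■
\end{aligned}$$

The next statement uses the telescoping argument of [10], where it is also observed that monotonicity of $\lambda(x^k)$ would be sufficient.

**Proposition 4.2:** *Suppose that $D$ is a multiple of $B$, or that $A$ is symmetric. Then every sequence generated by Algorithm B1 is bounded away from zero. If it is bounded, its cluster points are solutions.*

**Proof:** Let $y=T(x)$. In the first case, (3) reduces to

$$\|y\|_B^2\ge\|x\|_B^2+\|y-x\|_B^2.$$

In the second case, Proposition 4.1 and the Cauchy–Schwarz inequality for $A$ give $\lambda(x)\le\sqrt{\lambda(x)\lambda(y)}$. So $\lambda(y)\ge\lambda(x)$, and (3) implies

$$\|y\|_{E(y)}^2\ge\|x\|_{E(x)}^2+\|y-x\|_{E(x)}^2.$$

The norms involved are uniformly equivalent. In both cases the sequence is therefore bounded away from zero, and boundedness implies $x^{k+1}-x^k\to0$. By continuity, its cluster points are then fixed by $T$. ■

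**Proposition 4.3:** *If $n\le2$, every sequence generated by Algorithm B1 converges to a solution.*

**Proof:** The case $n=1$ is trivial. For $n=2$, let $x(u)$ be the $B$-unit vector in the direction $(u,1-u)$, and let $f:[0,1]\to[0,1]$ be the continuous map that $T$ induces on directions. Put $x=x(u)$, $y=x(f(u))$ and $z=x(f(f(u)))$. Proposition 4.1 gives $x^tAx\le y^tAx$ and $y^tAy\le z^tAy$. Hence $(x-y)^tA(x-y)\le(z-x)^tAy$. Since $A$ is PD, there is a constant $c$ with

$$|f(u)-u|^2\le c\,|f(f(u))-u|. \tag{11}$$

So $f$ has no orbit of least period two. By Coppel's theorem [4], all orbits of a continuous self-map of a compact interval with this property converge. Let $u_k\to u^*$ be the orbit under consideration.

We claim that $\sum|u_{k+1}-u_k|<\infty$. We may assume that the orbit is not eventually constant, so that $A$ is not a multiple of $B$. Write $T(x)=\tau y$. Complementarity gives

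$$\tau=\frac{y^t(A+D)x}{y^tE(x)y}=1+O(|f(u)-u|). \tag{12}$$

Fixed points of $f$ therefore correspond to solutions. They are finite in number, because the interior ones give eigenvectors of $B^{-1}A$.

If $u^*$ is an endpoint, then $f(u)-u$ has constant sign on a punctured neighbourhood of $u^*$, and $\{u_k\}$ is eventually monotone. If $u^*$ is interior, $f$ is smooth near $u^*$ by (4), and convergence forces $|f'(u^*)|\le1$. The value $-1$ would give $f(f(u))-u=O(|u-u^*|^3)$, contradicting (11). In the remaining cases the convergence is geometric or eventually monotone. This proves the claim.

By (12), $\|x^k\|_B$ has a finite positive limit. So $\{x^k\}$ converges to a positive multiple of the solution $x(u^*)$. ■

### 4.2. A cycle of length three

The implementation in [10] starts from a canonical vector $e^j$. In the following example every such choice fails. Let

$$A_c=\begin{pmatrix}17&-77&c\\77&5&-9\\-c&9&9\end{pmatrix},\quad B=\begin{pmatrix}1&2&2\\2&5&6\\2&6&9\end{pmatrix},\quad D=\begin{pmatrix}32&16&16\\16&8&8\\16&8&8\end{pmatrix}. \tag{13}$$

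The symmetric part of $A_c$ is $\operatorname{diag}(17,5,9)$, the leading minors of $B$ all equal one, and $D=8dd^t$ with $d=(2,1,1)^t$. So these data are admissible for Algorithm B1.

**Proposition 4.4:** *For $c\in\{16,17\}$, no canonical vector solves EiCP$(A_c,B)$. If $x^0\ge0$ is close enough to a canonical vector, then for every $k\ge1$ the iterate $x^k$ is a positive multiple of a canonical vector, and*

$$x^{k+3}=x^k\quad\text{if }c=17,\qquad x^{k+3}=\tfrac{32}{33}\,x^k\quad\text{if }c=16.$$

**Proof:** Put $\tau=(c+16)/33$. Direct computation gives the following values.

| $x$ | $\lambda(x)$ | $y$ | $E(x)y$ | $(A_c+D)x$ |
|---|---|---|---|---|
| $e^1$ | $17$ | $e^2$ | $(50,93,110)$ | $(49,93,16-c)$ |
| $e^2$ | $1$ | $e^3$ | $(18,14,17)$ | $(-61,13,17)$ |
| $e^3$ | $1$ | $\tau e^1$ | $\tau(33,18,18)$ | $(c+16,-1,17)$ |

In each row, $E(x)y-(A_c+D)x$ vanishes on the support of $y$ and is positive elsewhere, since $18\tau>17$. Hence $T(x)=y\ne x$. The strict inequalities persist near $x$, so $T$ maps a neighbourhood of $x$ into the ray through $y$. Homogeneity completes the proof. ■

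### 4.3. Failure for every nonproportional splitting

We now show that both phenomena of Proposition 4.4, recurrence and collapse to zero, occur for every nonproportional pair $(B,D)$ with $n\ge3$. The directions of the iterates will follow a limit cycle of a quadratic vector field, which we construct first.

**Proposition 4.5:** *Let $H$ be an SPD matrix that is not a multiple of the identity, and let $b\ne0$. There exist a matrix $L$ and a vector $b'$ with the following properties. For small $|\sigma|$ and $g_\sigma=b+\sigma b'$, the field*

$$F_\sigma(\xi)=L\xi-(g_\sigma^t\xi)H\xi \tag{14}$$

*has a hyperbolic attracting periodic orbit $\Gamma_\sigma$, depending continuously on $\sigma$. The polar angle $\vartheta$ of $(b^t\xi,b'^t\xi)$ has positive derivative along $\Gamma_\sigma$ and makes one turn per period. The integral*

$$I(\sigma)=\oint_{\Gamma_\sigma}(b^t\xi)\,d(g_\sigma^t\xi)$$

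*has the sign of $\sigma$.*

**Proof:** Choose an eigenvector of $H$ not orthogonal to $b$, and a second eigenvector with a different eigenvalue. Let $P$ be their span, and use $u=b^t\xi$ as the first coordinate on $P$. We can choose a second linear coordinate $v$ so that the matrix $(h_{jl})$ of $H|_P$ satisfies

$$h_{11}h_{12}=0,\qquad h_{11}\ge0,\qquad h_{22}>0,\qquad h_{21}>0. \tag{15}$$

Indeed, if $u$ is a left eigenvector of $H|_P$, take a nonzero $v$ that is not. Then $h_{12}=0$, $h_{21}\ne0$, and the diagonal entries are the eigenvalues. Otherwise take $v=u\circ H$. Then $h_{11}=0$, $h_{22}=\operatorname{tr}H|_P$ and $h_{21}=-\det H|_P$. In both cases, changing the sign of $v$ if necessary gives (15).

Write $v=b'^t\xi$ with $b'\in P$. Let $L=-I$ on $P^\perp$, and let $L(u,v)=(\nu u-v,\,u+\nu v)$ on $P$, with $\nu$ to be chosen. The plane $P$ is invariant under every field $F_\sigma$. In polar coordinates, with $\mathsf c=\cos\vartheta$ and $\mathsf s=\sin\vartheta$, the field $F_0$ on $P$ is

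$$\dot r=\nu r+r^2p_1,\qquad\dot\vartheta=1+rp_2,$$

where

$$\begin{aligned}
p_1&=-\mathsf c\,\big(h_{11}\mathsf c^2+(h_{12}+h_{21})\mathsf{cs}+h_{22}\mathsf s^2\big),\\
p_2&=-\mathsf c\,\big(h_{21}\mathsf c^2+(h_{22}-h_{11})\mathsf{cs}-h_{12}\mathsf s^2\big).
\end{aligned}$$

For $\nu=0$ we have $d(1/r)/d\vartheta=-p_1+rp_1p_2+O(r^2)$, and $p_1$ has mean zero. So the return map is $r\mapsto r-\ell r^3+O(r^4)$, where by (15)

$$\ell=\int_0^{2\pi}p_1p_2\,d\vartheta=\frac\pi4\big(2h_{11}h_{21}+h_{21}h_{22}-h_{11}h_{12}\big)>0.$$

For small $\nu>0$ the return map is therefore

$$r\mapsto r\big(e^{2\pi\nu}-\ell r^2+O(\nu r+r^3)\big).$$

It has a hyperbolic attracting fixed point $r\sim\sqrt{2\pi\nu/\ell}$; this is the supercritical Hopf bifurcation [7, Section 3.4].

Along the resulting orbit, the variational equation is block triangular, with $P^\perp$-block $\dot\zeta=-\zeta-uH\zeta$. Fix $\nu$ so small that $|u|\,\|H\|<1/2$ and $\dot\vartheta>0$ on the orbit. The orbit is then hyperbolic and attracting in the whole space, and it persists in $P$ for small $|\sigma|$. Finally,

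$$I(\sigma)=\oint u\,d(u+\sigma v)=\sigma\oint u\,dv,$$

and the last integral is the area enclosed by $\Gamma_\sigma$ in the $(u,v)$-plane. ■

We need two classical results.

**(F1) Persistence of invariant curves** ([5], [9, Theorem 4.1]; see [2] for its use with discretizations). Let $\Gamma$ be a hyperbolic attracting periodic orbit of a smooth field with time-one map $\Phi$. Then $\Gamma$ has arbitrarily small open neighbourhoods $U$, forward invariant under the flow, with the following property. If $\Psi$ is sufficiently $C^5$-close to $\Phi$ near $\bar U$, then $\Psi(\bar U)\subset U$, and the largest set $X\subset\bar U$ with $\Psi(X)=X$ is a simple closed $C^5$ curve. This curve depends continuously on $\Psi$ in the $C^1$ topology and equals $\Gamma$ for $\Psi=\Phi$. Every $\Psi$-orbit in $\bar U$ approaches some orbit on the curve geometrically, uniformly in its initial point.

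**(F2) The Herman–Yoccoz theorem** ([8,17], in a special case). An orientation-preserving $C^5$ diffeomorphism of the circle whose rotation number is a quadratic irrational is $C^3$-conjugate to a rotation.

**Proposition 4.6:** *Let $n\ge3$, let $B$ be SPD, and let $D$ be an SPSD matrix that is not a multiple of $B$. For each of (i) and (ii) below, every neighbourhood of $B$ contains a PD matrix $A$ for which Algorithm B1 behaves as described from a nonempty open set of positive initial points.*

(i) *The sequence $\{x^k\}$ is bounded and bounded away from zero. Its cluster points form a simple closed curve containing no solution, and $\{\lambda(x^k)\}$ does not converge.*

(ii) *The sequence $\{x^k\}$ tends to zero geometrically, while $x^k/\|x^k\|$ stays in a compact set containing no solution. This behaviour persists under all sufficiently small admissible perturbations of $(A,B,D)$.*

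**Proof:** *Step 1: coordinates.* The operator $G=(B+D)^{-1}B$ is self-adjoint and positive definite for the inner product defined by $B$, and it is not scalar.

Its compression to a hyperplane is scalar for at most two hyperplanes. Indeed, any two hyperplanes share a nonzero vector because $n\ge3$, so the scalar $h$ is the same for all of them. Each such hyperplane then gives a linear factor of the nonzero quadratic form $x^tB(G-hI)x$.

We can therefore choose $p>0$, with $\|p\|_B=1$, that is not an eigenvector of $G$ and whose $B$-orthogonal complement is not such a hyperplane. In coordinates adapted to $p$,

$$B=I,\qquad I+D=\begin{pmatrix}a&b^t\\b&*\end{pmatrix},\qquad (I+D)^{-1}=\begin{pmatrix}*&*\\ *&H\end{pmatrix},$$

where $a>0$, $b\ne0$, and $H$ is SPD and not scalar. Take $L$ and $g_\sigma$ from Proposition 4.5, put $K=H^{-1}L$, and define

$$A=A_{\varepsilon,\sigma}=I+\begin{pmatrix}0&\varepsilon g_\sigma^t\\0&\varepsilon^2K\end{pmatrix}. \tag{16}$$

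For small $\varepsilon>0$, this matrix is PD and lies in the prescribed neighbourhood of $B$.

*Step 2: the direction of the iterates.* Write $x=s(1,\varepsilon\xi)$, with $s>0$ and $\xi$ in a fixed bounded set. In Steps 2 and 3, $O(\varepsilon^j)$ denotes $\varepsilon^j$ times a function that is smooth in $(\xi,\varepsilon,\sigma)$ up to $\varepsilon=0$. From (16),

$$\lambda(x)=1+\varepsilon^2\mu,\qquad \mu=\frac{g_\sigma^t\xi+\varepsilon^2\xi^tK\xi}{1+\varepsilon^2\|\xi\|^2}=g_\sigma^t\xi+O(\varepsilon^2), \tag{17}$$

and

$$(A-\lambda(x)I)x=s\varepsilon^3(-\varepsilon\xi^tz,\ z),\qquad z=K\xi-\mu\xi.$$

Since $E(x)^{-1}=(I+D)^{-1}+O(\varepsilon^2)$, formula (4) gives

$$x^+-x=s\varepsilon^3\big(O(1),\ F_\sigma(\xi)+O(\varepsilon)\big). \tag{18}$$

For small $\varepsilon$, both $x$ and $x^+$ are interior to the orthant, so (4) does apply. The induced map on directions is

$$\xi^+=f(\xi)=f_{\varepsilon,\sigma}(\xi)=\xi+\varepsilon^2F_\sigma(\xi)+O(\varepsilon^3). \tag{19}$$

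*Step 3: the size of the iterates.* Define

$$V(x)=\log\|x\|_{E(x)}^2-\lambda(x)/a.$$

This is $2\log s$ plus a smooth function of $\xi$. So $V(x^+)-V(x)$ is a smooth function $\psi(\xi)=\psi_{\varepsilon,\sigma}(\xi)$, independent of $s$.

Put $\Delta=\lambda(x^+)-\lambda(x)$. By (17) and (19),

$$\Delta=\varepsilon^4g_\sigma^tF_\sigma(\xi)+O(\varepsilon^5),\qquad \beta:=\frac{\|x^+\|_{E(x)}^2}{\|x^+\|^2}=a+2\varepsilon b^t\xi+O(\varepsilon^2).$$

Equality holds in (3), and $E(x^+)=E(x)+\Delta I$. Hence

$$\psi(\xi)=\log\Big(1+\frac{\|x^+-x\|_{E(x)}^2}{\|x\|_{E(x)}^2}\Big)+\log\Big(1+\frac\Delta\beta\Big)-\frac\Delta a.$$

The first term is the growth provided by (3). By (18) it is only $O(\varepsilon^6)$, so the change of metric dominates:

$$\psi(\xi)=-\frac{2\varepsilon^5}{a^2}\,(b^t\xi)\,g_\sigma^tF_\sigma(\xi)+O(\varepsilon^6). \tag{20}$$

*Step 4: invariant curves.* Let $W$ be a compact neighbourhood of $\Gamma_0$ on which $\vartheta$ is defined modulo $2\pi$ and has positive derivative along $F_0$. Take $U$ from (F1) with $\bar U\subset\operatorname{int}W$, and put $N=\lfloor\varepsilon^{-2}\rfloor$.

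By (19), $f$ is a consistent one-step method with stepsize $\varepsilon^2$ for $\dot\xi=F_\sigma(\xi)$. Its derivatives give consistent methods for the variational equations. The discrete Gronwall inequality shows that $f^k$ differs from the flow at time $k\varepsilon^2$ by $O(\varepsilon)$ in the $C^5$ norm near $\bar U$, uniformly for bounded $k\varepsilon^2$.

Thus there are $\sigma_0,\varepsilon_0>0$ such that, for $|\sigma|\le\sigma_0$ and $0<\varepsilon\le\varepsilon_0$, (F1) applies both to $f^N$ and to the time-one map of $F_\sigma$. We may also assume that $\Gamma_\sigma\subset U$ and that all $f$-orbits starting in $\bar U$ stay in $W$.

Let $\Gamma_{\varepsilon,\sigma}$ be the invariant curve of $f^N$. Its image under $f$ lies in $U$ and is invariant under $f^N$. By maximality, the curve is invariant under $f$. It is thus the largest $f$-invariant subset of $\bar U$, a description that does not involve $N$. We may therefore keep $N$ locally constant in (F1), and conclude that the curve depends continuously on $(\varepsilon,\sigma)$.

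Decrease $\sigma_0$ and $\varepsilon_0$ if necessary. Since $\Gamma_{\varepsilon,\sigma}$ is $C^1$-close to $\Gamma_0$, it is parametrized by $\vartheta$, and the function $\mu$ of (17) is not constant on it. By (19), there are $c_1,c_2>0$ such that each step from a point of $W$ increases $\vartheta/2\pi$ by an amount in $[c_1\varepsilon^2,c_2\varepsilon^2]$. In particular, $W$ contains no solution direction. The restriction of $f$ to $\Gamma_{\varepsilon,\sigma}$ is an orientation-preserving diffeomorphism. Its rotation number $\rho(\varepsilon,\sigma)$ is continuous and satisfies

$$c_1\varepsilon^2\le\rho(\varepsilon,\sigma)\le c_2\varepsilon^2. \tag{21}$$

*Step 5: decay and growth.* Let $\sigma=\pm\sigma_0$, and let $\Pi_\sigma$ be the period of $\Gamma_\sigma$. By (F1), the solutions of $\dot\xi=F_\sigma(\xi)$ starting in $\bar U$ satisfy

$$\int_0^j(b^t\xi)\,g_\sigma^tF_\sigma(\xi)\,d\tau=j\,\frac{I(\sigma)}{\Pi_\sigma}+O(1),$$

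uniformly in $j$ and in the initial point. Fix an integer $j$ so large that this integral has the sign of $\sigma$ on all of $\bar U$, for both values of $\sigma$.

By (20), the sum $\varepsilon^{-3}\sum_{k<jN}\psi(f^k(\xi))$ converges uniformly, as $\varepsilon\to0$, to $-2/a^2$ times this integral. After decreasing $\varepsilon_0$, we obtain for all $\xi\in\bar U$ and $0<\varepsilon\le\varepsilon_0$ that

$$\sum_{k<jN}\psi(f^k(\xi))\quad\begin{cases}<0&\text{if }\sigma=\sigma_0,\\ >0&\text{if }\sigma=-\sigma_0.\end{cases} \tag{22}$$

Take $\sigma=\sigma_0$ and $\varepsilon=\varepsilon_0$. On the compact set $X=\{(1,\varepsilon\xi):\xi\in\bar U\}$, three properties hold:

- $T^{jN}$ maps $X$ into the open cone $\{s(1,\varepsilon\xi):s>0,\ \xi\in U\}$;
- $V\circ T^{jN}<V$ on $X$;
- the compact set $\bigcup_{k<jN}T^k(X)$ contains no fixed point of $T$.

With $V$ kept fixed, all three survive small perturbations of the data. By homogeneity, $V$ then decreases by at least a fixed amount every $jN$ iterations, and the directions remain in a compact set free of solutions. This proves (ii).

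*Step 6: exact balance.* Choose a quadratic irrational $\alpha\in(0,c_1\varepsilon_0^2)$, and then $\varepsilon_1>0$ with $c_2\varepsilon_1^2<\alpha$. On the rectangle $[\varepsilon_1,\varepsilon_0]\times[-\sigma_0,\sigma_0]$, the function $\rho-\alpha$ is negative for $\varepsilon=\varepsilon_1$ and positive for $\varepsilon=\varepsilon_0$, by (21). Let $Z$ be its zero set.

For parameters in $Z$ the rotation number is irrational, so $f$ has a unique invariant probability measure on $\Gamma_{\varepsilon,\sigma}$. Let $\Lambda(\varepsilon,\sigma)$ be the mean of $\psi$ with respect to it. A weak limit of invariant measures is invariant for the limiting map, so uniqueness makes $\Lambda$ continuous on $Z$. By (22), $\Lambda<0$ where $\sigma=\sigma_0$, and $\Lambda>0$ where $\sigma=-\sigma_0$.

Using Tietze's theorem, extend $\Lambda$ continuously first to these two sides, keeping the signs, and then to the rectangle. The Poincaré–Miranda theorem gives a common zero of $\rho-\alpha$ and $\Lambda$. This zero lies in $Z$, and we fix it from now on.

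By (F2), there is a $C^3$ parametrization $\gamma:\mathbb R/\mathbb Z\to\Gamma_{\varepsilon,\sigma}$ with $f(\gamma(u))=\gamma(u+\alpha)$. The function $\psi\circ\gamma$ has mean zero, and its Fourier coefficients satisfy $\hat\psi_l=O(|l|^{-3})$. Since $\alpha$ is a quadratic irrational, $|e^{2\pi il\alpha}-1|\ge c/|l|$ for some $c>0$ and all $l\neq0$. Hence

$$\chi(u)=\sum_{l\ne0}\frac{\hat\psi_l\,e^{2\pi ilu}}{e^{2\pi il\alpha}-1}$$

converges uniformly, and $\psi(\gamma(u))=\chi(u+\alpha)-\chi(u)$.

Let $x^0=s_0(1,\varepsilon\xi^0)$ with $s_0>0$ and $\xi^0\in U$. By (F1), there is $u_0$ such that $\xi^k-\gamma(u_k)\to0$ geometrically, where $u_k=u_0+k\alpha$. The increments of $V(x^k)-\chi(u_k)$ equal $\psi(\xi^k)-\psi(\gamma(u_k))$ and are summable, so this sequence converges. Since $V-2\log s$ is a continuous function of $\xi$, there is a continuous positive function $\bar s$ on $\mathbb R/\mathbb Z$ such that

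$$x^k-\bar s(u_k)\,(1,\varepsilon\gamma(u_k))\to0.$$

Every tail of $\{u_k\}$ is dense in $\mathbb R/\mathbb Z$. So $\{x^k\}$ is bounded, bounded away from zero, and its cluster set is the simple closed curve $u\mapsto\bar s(u)(1,\varepsilon\gamma(u))$. By Step 4, this curve contains no solution and $\lambda$ is not constant on it. This proves (i). ■

**Corollary 4.7:** *Let $B$ be SPD and let $D$ be SPSD. The following statements about Algorithm B1 are equivalent.*

(i) *For every PD matrix $A$, all cluster points of every bounded generated sequence are solutions.*

(ii) *For every PD matrix $A$, all nonzero cluster points of every bounded generated sequence are solutions.*

(iii) *For every PD matrix $A$, no generated sequence tends to zero.*

(iv) *Either $n\le2$, or $D=\delta B$ for some $\delta\ge0$.*

**Proof:** Propositions 4.2 and 4.3 show that (iv) implies the other statements. If (iv) fails, Proposition 4.6(i) refutes (i) and (ii), and Proposition 4.6(ii) refutes (iii). ■

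**Remark 4.8:** In Proposition 4.6(ii), and in example (13) with $c=16$, the test $\|x^{k+1}-x^k\|<\epsilon$ is eventually passed for every tolerance $\epsilon>0$. Yet the distance from the normalized output to the solution set has a positive lower bound independent of $\epsilon$. In particular, the hypothesis $x^*\ne0$ in [10, Proposition 4.2] cannot be removed. Testing the relative step $\|x^{k+1}-x^k\|/\|x^k\|$ avoids this false termination. That quantity is a continuous function of the direction of $x^k$, and it vanishes only at solutions.

## 5. Conclusion

We have determined the splittings for which the cluster point theorem of Algorithm A1 extends to Algorithm B1 for all PD matrices $A$. For $n\ge3$ they are precisely $D=\delta B$, which supports the choice $D=0$ recommended in [10]. For any other $D$, the theorem holds when $A$ is symmetric, but fails for some matrices arbitrarily close to $B$. For Algorithm A1 with its recommended splitting, the cluster point theorem cannot be strengthened to convergence when $n\ge7$. We have not determined whether that splitting admits bounded nonconvergent sequences for $3\le n\le6$.
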